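# Divergent Evolution of Softplus Networks: Shattered Minimal Solutions and Linear Size Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

How different can the smallest networks that solve one task be? Zippering theorems show that equivalent networks share their hidden units outside an exceptional set of weights. We show that hard tasks can force the smallest solutions into that set, and that the failure there is not local. We study exact solutions by Softplus networks with skip connections, arbitrary depth and real weights. For every graph we construct a scalar task whose least solution size is the number of edges plus the vertex cover number. Every solution determines a set of vertices that lower-bounds its size and changes slowly when its units change. This lets the minimal solutions encode the satisfying assignments of any satisfiable CNF formula. In particular, some tasks that require $N$ units have $2^{\Omega(N)}$ minimal solutions, no two of which can be joined by local function-preserving rewrites without adding $\Omega(N)$ units. Linear overhead is the largest possible. On other tasks, every minimal solution has a minimal twin with which it shares no unit. For networks with two hidden layers, the barriers also disconnect the set of zero-loss parameters.

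## 1 Introduction

The *contravariance principle* proposes that a harder task leaves fewer solutions, so that those solutions resemble one another (Cao & Yamins, 2024). Anonymous (2026) gives it a mathematical form; see also Yamins & Nayebi (2026). Their *zippering* theorem states that equivalent networks satisfying minimality and regularity conditions have the same hidden units. Under further general-position assumptions, the exceptions have measure zero.

For Softplus, that paper exhibits an exception, a small identity that replaces two units by two others (its Sec. D.1.6). It leaves open the classification of all exceptions (its Remark 4), and it assumes that training avoids them (its Remark 5). Two improvements suggest themselves. The exceptions might disappear once a network is as small as the task allows. Failing that, minimal solutions might differ only by local exchanges from a finite list, so that zippering would hold up to those exchanges.

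We show that neither improvement is possible. We prove two sets of results.

1. **Minimal solutions encode vertex covers.** Each graph defines a task. From any exact solution, of any depth, we read out part of a vertex cover. The read-out determines the least possible size exactly, and changing $r$ units changes at most $2r$ of its entries.
2. **Minimal solutions shatter.** Suitable graphs give tasks with exponentially many minimal solutions, pairwise separated by a linear size barrier. Others give minimal solutions with no unit in common. With two hidden layers, the separation also holds for continuous paths of parameters.

The lower bounds do not depend on the choice of rewriting rules. They apply to all Softplus identities that involve a bounded number of units, including any not yet discovered.

## 2 Related work

**Identifiability and local symmetries.** Vlačić & Bölcskei (2021) show that equivalences of tanh networks are generated by local affine symmetries. Zhang & Bölcskei (2026) give complete rewriting rules for ReLU networks. We ask instead how large the intermediate networks must be. Grillo & Montúfar (2026) construct minimal ReLU networks with continuous redundancies, and Gegenfurtner et al. (2026) classify the symmetries of generic three-layer bottleneck networks. The closest Softplus result is the example of Anonymous (2026), which a single bounded rewrite explains.

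**Circuit lower bounds.** In exponential coordinates, Softplus networks are subtraction-free circuits (Fomin et al., 2016) extended by real powers. Our graph task adapts the vertex cover reduction for shared sums (Garey & Johnson, 1979; Boyar et al., 2013). Our size bound is a substitution argument in the tradition of Pan (1966), carried out with limits. Lee (2026) proves that minimizing ReLU networks with two hidden layers is NP-hard. Our main new ingredient is a read-out that is monotone in the network's hidden span. It controls paths between solutions as well as their size.

**Solution landscapes.** Reconfiguration of covers and assignments is well studied (Gopalan et al., 2009; Ito et al., 2011), as are overlap gaps (Gamarnik, 2021). Simsek et al. (2021) show that one spare neuron connects the permuted copies of a minimum. Kuditipudi et al. (2019) construct finite datasets with disconnected minima. Our barriers separate solutions that are not permutations of one another, and they hold when the target is known on an open set.

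## 3 Minimal solutions and vertex covers

Let $\sigma(t)=\log(1+e^t)$. A *network* $A$ on $\mathbb R^n$ of size $|A|=N$ is a list of units

$$u_k=\sigma(g_k),\qquad g_k\in\operatorname{span}\{1,x_1,\dots,x_n,u_1,\dots,u_{k-1}\},\qquad k=1,\dots,N.$$

This includes layered networks and residual networks without normalization. The *hidden span* of $A$ is

$$V(A)=\operatorname{span}\{1,x_1,\dots,x_n,u_1,\dots,u_N\}.$$

We say that $A$ *solves* the task $f$ if $f\in V(A)$. All functions here are analytic, so agreement on a nonempty open set suffices. A solution is *minimal* if no solution of any depth is smaller. We write $N(f)$ for the minimal size.

**Definition 1 (Distance and chains).** Let

$$\delta(A,B)=\dim\big(V(A)+V(B)\big)-\min\{\dim V(A),\dim V(B)\}.$$

An *$r$-chain* is a finite sequence of solutions in which consecutive members have $\delta\le r$. Its *peak* is the largest size of a member.

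Consider an identity with at most $r$ units on each side, applied to affine combinations of existing nodes. It leaves the functions computed by all other units unchanged, so it moves the network by $\delta\le r$. Adding or deleting an unread unit moves it by at most one. Any derivation from such rules is therefore an $r$-chain.

Any two solutions $A,B$ are joined by a $1$-chain of peak $|A|+|B|$. Append the units of $B$ one at a time, then delete those of $A$ in reverse order. Thus the overhead needed to join two minimal solutions is at most linear.

### 3.1 Every graph defines a task with an exact budget

Let $G$ be a simple graph on $\{1,\dots,n\}$ with edge set $E$, and let $\tau(G)$ be the least size of a vertex cover. Fix real numbers $(w_e)_{e\in E}$ that are linearly independent over $\mathbb Q$, as almost every choice is. Define

$$f_{ij}=\log(1+e^{x_i}+e^{x_j}),\qquad f_G=\sum_{e\in E}w_ef_e. \tag{1}$$

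Each edge can be computed from either endpoint:

$$f_{ij}=\sigma(x_i)+\sigma\big(x_j-\sigma(x_i)\big)=\sigma(x_j)+\sigma\big(x_i-\sigma(x_j)\big). \tag{2}$$

A vertex cover $C$ therefore gives a solution $A_C$ with two hidden layers. The first holds $\sigma(x_i)$ for $i\in C$. The second holds one unit per edge, computed from an endpoint in $C$.

**Theorem 1 (Exact budget).** *For every graph, $N(f_G)=|E|+\tau(G)$.*

The proof sends one input to infinity. This erases a vertex and, for a suitable input, removes one more unit than the vertex has edges (Sec. A.3).

### 3.2 Every solution reads out part of a cover

Fix an independent set $L$ of $G$. For $X\subseteq L$, let $\tau(G;X)$ be the least size of a vertex cover $C$ with $C\cap L=X$.

**Theorem 2 (Read-out).** *There is a map $A\mapsto X(A)\subseteq L$ on solutions of $f_G$ such that:*

*(a) $|A|\ge|E|+\tau(G;X(A))$;*

*(b) $X(A_C)=C\cap L$ for every vertex cover $C$;*

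*(c) $|X(A)\setminus X(B)|\le\delta(A,B)$ for all solutions $A,B$.*

By (a) and (b), the least size of a solution with read-out $X$ is exactly $|E|+\tau(G;X)$. By (c), a chain cannot jump over expensive read-outs.

To define $X(A)$, we erase the vertices of $L$ in a fixed order and record those at which the span loses an extra dimension. The main step shows that a vertex with no extra loss must be paid for at all of its neighbors (Sec. B).

## 4 From graphs to divergent tasks

### 4.1 Every minimal solution can have a disjoint twin

**Theorem 3 (Twins).** *For infinitely many $N$, there is a task with $N(f)=N$ and the following property. For every minimal solution $A$, there is a minimal solution $B$ such that no unit of $B$ lies in $V(A)$, and every $r$-chain from $A$ to $B$ has peak at least $\frac{45}{44}N-r$.*

The graph is a bipartite expander with sides $L$ and $R$, and $B$ is one of $A_L,A_R$. These two networks have the same architecture, and by Theorem 1 neither layer can lose a unit. In the source paper's notation, both task budgets are maximal: $m_\ell(0)=d_\ell$.

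Even weak alignment fails for this pair. The first-layer preactivations are $(x_i)_{i\in L}$ and $(x_j)_{j\in R}$, which are independent under any product input distribution. The second-layer preactivations have no nonconstant affine combination in common, by Lemma 1 below.

### 4.2 Harder tasks can have exponentially many minimal solutions

Let $\varphi$ be a CNF formula with nonempty clauses, in which each variable occurs in at most $\Delta\ge1$ clauses. Identify an assignment with its set $X$ of true variables, and let $\operatorname{viol}(X)$ count the clauses it violates.

**Theorem 4 (Universality).** *There are a graph, an independent set $L$ indexed by the variables, and a number $N_\varphi$ such that the least size of a solution with read-out $X$ lies between*

$$N_\varphi+\operatorname{viol}(X)/\Delta\qquad\text{and}\qquad N_\varphi+\operatorname{viol}(X).$$

*If $\varphi$ is satisfiable, the read-outs of minimal solutions are exactly its satisfying assignments.*

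Applying this to the parity checks of an expander code gives our main lower bound.

**Theorem 5 (Shattering).** *There is a constant $\beta>0$ such that, for infinitely many $N$, some task with $N(f)=N$ has at least $2^{\beta N}$ minimal solutions with the following properties. Any two have $\delta\ge\beta N$. For $r\le\beta N$, every $r$-chain joining two of them has peak at least $(1+\beta)N$.*

### 4.3 With two hidden layers, size barriers become loss barriers

Now fix two hidden layers of widths $d_1$ and $d_2\ge|E|$, with skip connections. Use squared loss under a compactly supported distribution whose support has nonempty interior. Pad smaller networks with units whose weights are all zero. Call two solutions *separated* if they lie in different connected components of the zero-loss set, even after permuting units.

**Theorem 6 (Loss barriers).**

*(a) Let $G=K_{m,m}$ with sides $L,R$. If $m\le d_1\le2m-2$, then $A_L$ and $A_R$ are separated. If $d_1\ge2m$ and $d_2\ge2m^2$, they are not.*

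*(b) For the tasks of Theorem 5, if $\tau(G)\le d_1\le(1+\beta)\tau(G)$, then the solutions of that theorem are pairwise separated.*

*Within any box $\|\theta\|_\infty\le M$ containing these solutions, the separations persist in the set of loss at most $\varepsilon$, for all sufficiently small $\varepsilon>0$.*

The separations hold however wide the second layer is. Part (a) shows that the first layer may have to nearly double before two minimal solutions become connected.

## 5 Discussion and limitations

**Hardness and minimality do not force convergence.** Our minimal solutions $A_C$ have hidden weights in $\{0,\pm1\}$. They are among the resonant networks that the zippering theorem excludes, so there is no contradiction with it. Theorem 3 shows that the exclusion cannot be replaced by global minimality. On those tasks, every learner that returns a smallest exact solution returns a non-identifiable one. In Theorem 5, the number of mutually distant minimal solutions grows exponentially with the budget.

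**Local symmetries cannot repair the theorem near minimal size.** A classification of Softplus equivalences must either contain rules of linear size or pass through networks that are larger by a constant factor. This limits any solution of the classification problem in Remark 4 of Anonymous (2026).

**Scope.** The tasks are constructed, and the minimal solutions use skip connections. The all-depth results concern exact Softplus solutions. We treat continuous paths and small positive loss only with two hidden layers, and the threshold $\varepsilon$ is not explicit. The twins share no unit, but their hidden spans both contain every $f_e$, as all solutions must. The best constant in the size barrier lies between $45/44$ and $2$, and we do not determine it. We make no claim about ReLU or about which solutions gradient descent finds.

## A Formal foundations of the exact budget

### A.1 Common setup and linear independence

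A *network space* is a space of the form $V(A)$. A sum of two network spaces is a network space, since the two lists of units can be concatenated. Write $\Gamma(Y)$ for the set of neighbors of $Y$. Put $y_j=e^{x_j}$, $a_j=1+y_j$, and

$$F_G=\operatorname{span}\{1,x_1,\dots,x_n,\ f_e:e\in E\},\qquad H_\lambda=\log\sum_j\lambda_ja_j\quad(\lambda\ge0,\ \lambda\ne0).$$

Each $\sigma(x_j)$ is an $H_\lambda$, with $\lambda$ a coordinate vector.

**Lemma 1.** *(i) We have $\dim F_G=n+1+|E|$. Functions $H_\lambda$ with pairwise non-proportional $\lambda$ are linearly independent modulo $F_G$.*

*(ii) If $\ell$ is a nonconstant affine function of $x$, then $\sigma(\ell)\notin F_G$.*

*Proof.* (i) The functions $x_j$, $f_{ij}$ and $H_\lambda$ are logarithms of nonconstant affine functions $P$ of $y$. These $P$ are pairwise non-proportional. Indeed, the constant term of $\sum_j\lambda_ja_j$ equals the sum of its other coefficients, which fails for $y_j$ and for $1+y_i+y_j$.

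If $\sum_Pc_P\log P$ is constant, then $\sum_Pc_P\,dP/P=0$ as a rational identity in $y$. The hyperplanes $\{P=0\}$ are distinct, so the pole along each one gives $c_P=0$.

(ii) Suppose $\sigma(\ell)$ equals an affine function plus $\sum_ec_ef_e$. Since $\sigma(\ell)$ is not affine, some $c_{ij}\neq0$. Let $\ell_i,\ell_j$ be the corresponding coefficients of $\ell$. The mixed derivative in $x_i,x_j$ gives

$$\ell_i\ell_j\,\sigma''(\ell)=-c_{ij}\frac{y_iy_j}{(1+y_i+y_j)^2}.$$

The right side never vanishes, so $\ell_i\ell_j\ne0$. Move in the $(x_i,x_j)$-plane with $\ell$ fixed and $x_i\to-\infty$. The left side is a nonzero constant and the right side tends to zero, a contradiction. ∎

### A.2 One scalar output forces every edge

We use the following theorem of Ax (1971, Theorem 3). If real-analytic functions $h_1,\dots,h_q$ on $\mathbb R^n$ are $\mathbb Q$-linearly independent modulo constants, then

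$$\operatorname{trdeg}_{\mathbb R}\mathbb R(h_1,\dots,h_q,e^{h_1},\dots,e^{h_q})\ \ge\ q+\operatorname{rank}(\partial h_a/\partial x_i).$$

The dimension count below is of the kind used by Zilber (2003).

**Lemma 2.** *A network $A$ solves $f_G$ if and only if $F_G\subseteq V(A)$.*

*Proof.* Only the forward direction needs proof. Let $T$ be a finite set of analytic functions containing $x_1,\dots,x_n$. Let $q(T)$ and $\rho(T)$ be the dimensions of its rational and real spans modulo constants. Put $\theta(T)=\operatorname{trdeg}_{\mathbb R}\mathbb R(e^h:h\in T)$.

Apply Ax's theorem to a rational basis chosen from $T$. The Jacobian has rank $n$, and the basis functions themselves contribute at most $\rho(T)$ to the transcendence degree. Hence

$$\theta(T)\ge n+q(T)-\rho(T). \tag{3}$$

Now take $T=\{x_1,\dots,x_n,g_1,u_1,\dots,g_N,u_N\}$. We claim that $\theta(T)\le n+q(T)-\rho(T)$. This holds for the inputs alone. Add the remaining functions in order.

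- Adding $g_k$ leaves $\rho$ unchanged. If $q$ is unchanged, then $e^{g_k}$ is algebraic over the previous field, so $\theta$ is unchanged. Otherwise $q$ rises by one and $\theta$ by at most one.
- Adding $u_k$ leaves $\theta$ unchanged, because $e^{u_k}=1+e^{g_k}$. It cannot lower $q-\rho$.

Let $T'=T\cup\{f_e:e\in E\}$. Each $e^{f_e}$ is a polynomial in $y$, so $\theta(T')=\theta(T)$. Applying (3) to $T'$ gives

$$q(T')-q(T)\le\rho(T')-\rho(T). \tag{4}$$

Consider the relation spaces

$$S_{\mathbb Q}=\Big\{c\in\mathbb Q^E:\sum_ec_ef_e\in\operatorname{span}_{\mathbb Q}T+\mathbb R\Big\},\qquad S_{\mathbb R}=\Big\{c\in\mathbb R^E:\sum_ec_ef_e\in V(A)\Big\}.$$

The two sides of (4) are $|E|-\dim_{\mathbb Q}S_{\mathbb Q}$ and $|E|-\dim_{\mathbb R}S_{\mathbb R}$. Since $S_{\mathbb Q}\subseteq S_{\mathbb R}$, it follows that $S_{\mathbb R}$ is spanned by rational vectors. It contains $w$, which lies in no proper rational subspace. Thus $S_{\mathbb R}=\mathbb R^E$. ∎

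### A.3 Erasing a vertex

**Lemma 3.** *Let $U$ be a network space and $i$ an input. Every $h\in U$ has a unique expansion*

$$h=\alpha x_i+\bar h+o(1)\qquad(x_i\to+\infty,\ \text{other inputs fixed}),$$

*where the slope $\alpha$ is a constant and $\bar h$ does not depend on $x_i$. The map $\Pi_ih=\alpha x_i+\bar h$ is linear, and $\Pi_iU$ is a network space.*

*Proof.* Uniqueness and linearity are immediate. For existence, induct along the units. If $g$ has an expansion with slope $\alpha$, then $\sigma(g)$ has one, with

$$\Pi_i\sigma(g)=\begin{cases}\Pi_ig,&\alpha>0,\\ \sigma(\Pi_ig),&\alpha=0,\\ 0,&\alpha<0.\end{cases}$$

The units $\sigma(\Pi_ig)$ from the middle case form a network with hidden span $\Pi_iU$. ∎

The map $\Pi_i$ fixes affine functions and functions independent of $x_i$. It sends $f_{ij}$ to $x_i$. Let $G-i$ denote $G$ with the edges at $i$ removed. Then $\Pi_iF_G=F_{G-i}$, and

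$$F_G\cap\ker\Pi_i=\operatorname{span}\{f_{ij}-x_i:j\in\Gamma(i)\}. \tag{5}$$

For a network space $U\supseteq F_G$, define its *excess* and its *drop* at $i$ by

$$\operatorname{ex}_G(U)=\dim U-\dim F_G,$$
$$\operatorname{drop}_i(U)=\operatorname{ex}_G(U)-\operatorname{ex}_{G-i}(\Pi_iU)=\dim(U\cap\ker\Pi_i)-\deg(i)\ge0.$$

By Lemmas 1 and 2, every solution satisfies

$$|A|\ge|E|+\operatorname{ex}_G(V(A)). \tag{6}$$

**Lemma 4.** *Every network space $U\supseteq F_G$ has $\operatorname{ex}_G(U)\ge\tau(G)$.*

*Proof.* Induct on the excess. There is nothing to prove if $E=\varnothing$. Otherwise a network spanning $U$ has a first non-affine unit. It equals $\sigma(\ell)$ for a nonconstant affine $\ell$.

Choose $i$ with $\ell_i\ne0$. Since $\sigma(-\ell)=\sigma(\ell)-\ell\in U$, we may assume $\ell_i<0$. Then $\sigma(\ell)\in U\cap\ker\Pi_i$, while $\sigma(\ell)\notin F_G$ by Lemma 1. So $\operatorname{drop}_i(U)\ge1$. By induction,

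$$\operatorname{ex}_G(U)\ge1+\tau(G-i)\ge\tau(G).\qquad∎$$

**Proof of Theorem 1.** The lower bound follows from (6) and Lemma 4. The network $A_C$ for a minimum cover $C$ attains it. ∎

## B From one vertex to a global read-out

### B.1 A vertex with no drop is paid for by its neighbors

**Lemma 5.** *Let $U\supseteq F_G$ be a network space with $\operatorname{drop}_i(U)=0$. Then $\mathbb R^{\Gamma(i)}$ has a basis of nonnegative vectors $\lambda$ with $H_\lambda\in\Pi_iU$.*

*Proof.* Put $t=e^{-x_i}$, so that $f_{ij}-x_i=\log(1+a_jt)$. Take a network spanning $U$. Replacing $\sigma(g)$ by $\sigma(-g)=\sigma(g)-g$ preserves the span of every initial segment. We may therefore assume that every argument has slope $\alpha\le0$ in $x_i$. Call a unit *vanishing* if its argument has $\alpha<0$.

*Step 1: each vanishing unit supplies some $H_\lambda$.* A vanishing unit lies in $\ker\Pi_i$. The drop is zero, so (5) gives

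$$\sigma(g)=\sum_{j\in\Gamma(i)}\lambda_j\log(1+a_jt) \tag{7}$$

for a constant vector $\lambda\ne0$. As $t\to0$, the left side is asymptotic to $e^{\bar g}t^{-\alpha}$, and the right side is $t\sum_j\lambda_ja_j+O(t^2)$.

At a point where $\sum_j\lambda_ja_j\ne0$, this forces $\alpha=-1$. It then forces $e^{\bar g}=\sum_j\lambda_ja_j$ at every point. Letting each $x_j\to\infty$ separately shows that $\lambda\ge0$. Therefore

$$H_\lambda=\bar g=\Pi_ig+x_i\in\Pi_iU.$$

*Step 2: a uniform estimate.* Let $O_k$ be the union of the supports of the vectors $\lambda$ attached to vanishing units among $u_1,\dots,u_k$. Put $b_k=\sum_{j\in O_k}a_j$. We claim that every $h\in\operatorname{span}\{1,x,u_1,\dots,u_k\}$ satisfies

$$|h-\Pi_ih|\le K_h\,b_k\,t\qquad\text{on all of }\mathbb R^n \tag{8}$$

for some constant $K_h$.

The claim holds for affine functions and is preserved by linear combinations. For a unit of slope zero, it follows by induction because $\sigma$ is $1$-Lipschitz. For a vanishing unit, it follows from (7) and $\log(1+s)\le s$.

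*Step 3: every neighbor is reached.* Apply (8) to $h=f_{ij}$, with $k=N$ the last index. It gives $\log(1+a_jt)\le Kb_Nt$. If $j\notin O_N$, this fails as $x_j\to\infty$. Hence $O_N=\Gamma(i)$.

*Step 4: neighbors are reached one at a time.* Let $u_k=\sigma(g)$ be vanishing, and suppose $J=O_k\setminus O_{k-1}$ is nonempty. By (7) and Step 1,

$$e^g=\prod_j(1+a_jt)^{\lambda_j}-1,\qquad e^{\Pi_ig}=t\sum_j\lambda_ja_j.$$

Estimate (8) bounds $|g-\Pi_ig|$ by $Kb_{k-1}t$, and $b_{k-1}$ does not involve the inputs in $J$.

Fix numbers $s_j>0$ for $j\in J$ and set $a_j=s_j/t$, which is possible for small $t$. Keep the inputs outside $J\cup\{i\}$ fixed and let $t\to0$. Then $g-\Pi_ig\to0$, so

$$\prod_{j\in J}(1+s_j)^{\lambda_j}-1=\sum_{j\in J}\lambda_js_j\qquad\text{for all }s_j>0.$$

If $J$ had two elements, the mixed derivative in the corresponding variables would be positive on the left and zero on the right. Thus $|J|=1$.

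The sets $O_k$ therefore grow from $\varnothing$ to $\Gamma(i)$ one element at a time. The vectors $\lambda$ at these steps form a triangular basis of $\mathbb R^{\Gamma(i)}$. ∎

### B.2 Proof of Theorem 2

Number the vertices so that $L=\{1,\dots,m\}$. For a network space $V\supseteq F_G$, set $V_0=V$ and $V_i=\Pi_iV_{i-1}$. Let $c_i(V)$ be the drop of $V_{i-1}$ at $i$, in the graph with $1,\dots,i-1$ erased. Since $L$ is independent, vertex $i$ still has all its neighbors at that stage. Define

$$X(V)=\{i\in L:c_i(V)\ge1\},\qquad X(A)=X(V(A)).$$

By construction,

$$\operatorname{ex}_G(V)=\sum_{i\in L}c_i(V)+\operatorname{ex}_{G-L}(V_m). \tag{9}$$

*Part (a).* Write $X=X(V)$, $Y=L\setminus X$, and $G'=G-L-\Gamma(Y)$. A cover that meets $L$ exactly in $X$ must contain $\Gamma(Y)$, so

$$\tau(G;X)=|X|+|\Gamma(Y)|+\tau(G'). \tag{10}$$

Apply Lemma 5 at each $i\in Y$. The resulting functions $H_\lambda$ involve no input in $L$, so they survive unchanged in $V_m$. Their vectors $\lambda$ span $\mathbb R^{\Gamma(Y)}$. Choose a basis among them, and let $P\subseteq V_m$ be spanned by $F_{G-L}$ and the chosen $H_\lambda$. By Lemma 1,

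$$\dim P=\dim F_{G-L}+|\Gamma(Y)|.$$

Now erase the vertices of $\Gamma(Y)$ in any order, and let $\Pi$ be the composite map. Each chosen $H_\lambda$ becomes affine when the first vertex of its support is erased. Hence $\Pi P=F_{G'}$. The kernel of $\Pi$ on $V_m$ contains its kernel on $P$, so

$$\dim V_m-\dim\Pi V_m\ge\dim P-\dim F_{G'}.$$

Rearranging and applying Lemma 4 to $\Pi V_m$ gives

$$\operatorname{ex}_{G-L}(V_m)\ge|\Gamma(Y)|+\tau(G').$$

Combining this with (6), (9) and (10) proves (a).

*Part (b).* We have $V(A_C)=F_G+\operatorname{span}\{\sigma(x_j):j\in C\}$. After any sequence of erasures, the excess equals the number of unerased vertices of $C$, by Lemma 1. So $c_i=1$ for $i\in C\cap L$, and $c_i=0$ for $i\in L\setminus C$.

*Part (c).* Let $V\subseteq W$ be network spaces containing $F_G$. Then $V_i\subseteq W_i$ for all $i$, so every term of (9) is at least as large for $W$ as for $V$. It follows that

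$$X(V)\subseteq X(W),\qquad|X(W)\setminus X(V)|\le\dim W-\dim V.$$

Take $W=V(A)+V(B)$. Then

$$|X(A)\setminus X(B)|\le|X(W)\setminus X(B)|\le\delta(A,B).\qquad∎$$

## C Twins, shattering, and loss barriers

### C.1 Proof of Theorem 3

Marcus et al. (2015) show that, for infinitely many $m$, there is a simple $10$-regular bipartite graph with sides $L,R$ of size $m$ and second singular value at most $2\sqrt9=6$. For such a graph, the inequality of Tanner (1984) states that

$$|\Gamma(Y)|\ge\frac{100\,|Y|}{36+64\,|Y|/m}\qquad(Y\subseteq L). \tag{11}$$

With $Y=L\setminus X$, formula (10) reads $\tau(G;X)=m-|Y|+|\Gamma(Y)|$. By (11), this exceeds $m$ unless $Y=\varnothing$ or $Y=L$. Thus $\tau(G)=m$ and $N=11m$. By Theorem 2, every minimal solution $A$ has read-out $L$ or $\varnothing$. Write $V=V(A)$, which has excess $m$.

If $X(A)=L$, take $B=A_R$. By (9), $V_m$ contains only affine functions. The units of $B$ are $\sigma(x_j)$ and $f_{ij}-\sigma(x_j)$ with $j\in R$. They remain non-affine after $L$ is erased, so none lies in $V$.

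If $X(A)=\varnothing$, take $B=A_L$. Suppose a unit of $B$ lies in $V$. Since $F_G\subseteq V$, some $\sigma(x_i)$ with $i\in L$ lies in $V$. Then $\sigma(-x_i)\in V_{i-1}\cap\ker\Pi_i$, and Lemma 1 gives $c_i\ge1$, a contradiction.

In either case, orient an $r$-chain between $A$ and $B$ so that $Y$ goes from $\varnothing$ to $L$. By Theorem 2(c), $|Y|$ rises by at most $r$ per step. At the first member with $|Y|\ge3m/8$, we have $|Y|<3m/8+r$, and (11) gives $|\Gamma(Y)|\ge5m/8$. By Theorem 2(a), this member has size at least

$$10m+\Big(m-\frac{3m}8-r\Big)+\frac{5m}8=\frac{45}{44}N-r.\qquad∎$$

### C.2 Proof of Theorem 4

We use the standard reduction from satisfiability to vertex cover (Garey & Johnson, 1979). For each of the $k$ variables, join two vertices $v,\bar v$ by an edge. For each clause $\kappa$, add a clique with one vertex per literal, and join each such vertex to the vertex of its literal. Let $L$ consist of the positive vertices $v$, and put

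$$\tau_0=k+\sum_\kappa(|\kappa|-1),\qquad N_\varphi=|E|+\tau_0.$$

By Theorem 2, it suffices to show that

$$\tau_0+\operatorname{viol}(X)/\Delta\le\tau(G;X)\le\tau_0+\operatorname{viol}(X). \tag{12}$$

For the upper bound, take the vertices of all true literals. In each satisfied clause, take the clique except for one vertex attached to a true literal. In each violated clause, take the whole clique.

For the lower bound, let $C$ be a cover with $C\cap L=X$. It contains $v$ or $\bar v$ for each variable, and it omits at most one vertex of each clique. Let $p$ count the variables with both vertices in $C$, and let $q$ count the cliques contained in $C$. Then $|C|=\tau_0+p+q$.

Consider a violated clause whose clique omits a vertex. The literal attached to that vertex is false and lies in $C$. It must be $\bar v$ for some $v\in X$, and this variable is counted by $p$. Hence $\operatorname{viol}(X)\le q+\Delta p\le\Delta(p+q)$. ∎

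### C.3 Proof of Theorem 5

We use expander codes (Sipser & Spielman, 1996). There are constants $D'>D\ge1$ and $\gamma>0$ such that, for infinitely many $k$, some system of at most $Dk/D'$ homogeneous parity checks on $k$ bits has these properties:

- Each bit occurs in at most $D$ checks, and each check involves at most $D'$ bits.
- Every set $S$ of at most $\gamma k$ bits meets at least $3D|S|/4$ checks.

Counting incidences shows that at least $D|S|/2$ checks meet such a set $S$ exactly once. So a word at distance $s\le\gamma k$ from a codeword violates at least $Ds/2$ checks. In particular, distinct codewords have distance greater than $\gamma k$. There are at least $2^{(1-D/D')k}$ codewords.

Write each check as at most $2^{D'-1}$ clauses and apply Theorem 4 with $\Delta=D2^{D'-1}$. Both $N=N_\varphi$ and $\tau(G)=\tau_0$ are $\Theta(k)$. For each codeword, choose a minimal solution $A_C$ with that read-out.

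By Theorem 2(c), the Hamming distance between two read-outs is at most $2\delta$. Any two chosen solutions therefore have $\delta>\gamma k/2$.

Let $r\le\gamma k/4$, and consider an $r$-chain between two chosen solutions. At the first member whose read-out $X$ is more than $\gamma k/2$ from the initial codeword, that distance is at most $\gamma k$. This read-out violates at least $D\gamma k/4$ checks, and hence at least that many clauses. By (12),

$$\tau(G;X)\ge\tau(G)+\frac{D\gamma}{4\Delta}\,k. \tag{13}$$

Theorem 2(a) now gives a peak of at least $N+D\gamma k/(4\Delta)$. Since $N=\Theta(k)$, a sufficiently small $\beta$ gives all the claims. We also choose it so that $\beta\tau(G)<D\gamma k/(4\Delta)$. ∎

### C.4 Proof of Theorem 6

Zero loss implies agreement with $f_G$ on an open set, so a zero-loss network solves $f_G$. Say that a first-layer unit *serves* an edge if the support of its weight vector is a nonempty subset of that edge.

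The next lemma collapses the first layer as in Safran et al. (2024). It also uses the fact that $\max(0,x_i,x_j)$ is not a shallow ReLU function (Mukherjee & Basu, 2017), which we verify directly.

**Lemma 6.** *In a solution with two hidden layers, every edge is served.*

*Proof.* Suppose $ij$ is not served. Choose a direction $v$ with $v_i=v_j=0$ that is orthogonal to no nonzero first-layer weight vector. Evaluate the network at $x+sv$ and let $s\to\infty$.

Each first-layer unit equals an affine function of $(x,s)$ plus $o(1)$. Each second-layer unit then either has the same form or converges to $\sigma(\ell(x))$ for an affine $\ell$. By Lemma 2, $f_{ij}$ lies in the hidden span, and it does not depend on $s$. Hence $f_{ij}$ is an affine function plus a finite linear combination of terms $\sigma(\ell)$.

For any such function $h$, let $h_\infty(x)=\lim_{s\to\infty}h(sx)/s$. Then $h_\infty(x)-h_\infty(-x)$ is linear. For $h=f_{ij}$ we have $h_\infty=\max(0,x_i,x_j)$. The difference then equals $1$ at each of $(x_i,x_j)=(1,0),(0,1),(1,1)$, so it is not linear. ∎

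Label each first-layer unit with a nonzero weight vector by the smallest index in its support. By Lemma 6, the labels of a zero-loss parameter $\theta$ form a vertex cover $C(\theta)$ of size at most $d_1$. This cover is invariant under permutations of units, and it equals $C$ for the padded network $A_C$.

Among covers of size at most $d_1$, allow steps that add at most one vertex and remove at most one. Call two covers *equivalent* if such steps join them.

**Lemma 7.** *The class of $C(\theta)$ is locally constant on the zero-loss set.*

*Proof.* If $\theta'$ is close to $\theta$, the support of each weight vector at $\theta'$ contains its support at $\theta$. Start from the labels of $\theta$. First add, one at a time, the $\theta'$-labels of the units that are unlabeled at $\theta$. Each resulting set contains $C(\theta)$.

Then replace the remaining labels by their $\theta'$-labels, one at a time. Every edge is served at $\theta'$ by some unit, and any label that this unit carries during the process lies in that edge. So all intermediate sets are covers. Each has size at most $d_1$, and the last is $C(\theta')$. ∎

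Inequivalent covers therefore give separated solutions.

*Part (a).* Every cover of $K_{m,m}$ contains $L$ or $R$. A step from a cover containing $L$ to one containing $R$ starts with at least $2m-1$ vertices. So $L$ and $R$ are inequivalent when $d_1\le2m-2$.

If $d_1\ge2m$ and $d_2\ge2m^2$, move the unread units of $A_L$ continuously to a copy of $A_R$. Interpolate the output weights linearly from one solution to the other. Then move the old units, which are now unread, to zero. The loss stays zero throughout.

*Part (b).* Each step changes $C\cap L$ in at most two entries. For large $k$, the argument leading to (13) shows that any sequence joining covers for distinct codewords contains a cover of size greater than $(1+\beta)\tau(G)$. These covers are therefore inequivalent.

*Positive loss.* Inside the box, Lemma 7 partitions the zero-loss set into finitely many disjoint compact sets, one for each class that occurs. Each is invariant under permutations of units. Choose disjoint invariant open neighborhoods of them. The loss is continuous, so it is bounded below by a positive number on the rest of the box. For any smaller $\varepsilon$, each connected component of the sublevel set lies in a single neighborhood. ∎
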